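\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tavg}{\tau_{\mathrm{avg}}}

\title{Jitter, Not Delay, Determines When Asynchronous\\ Distributed Dual Coordinate Ascent Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \citep{Yang13b}, the authors studied the practical variant of distributed stochastic dual coordinate ascent (DisDCA), in which each of $K$ machines owns a block of dual variables and damps its updates by a scale $K$. They asked for a convergence theory with asynchronous communication. Existing guarantees for such updates deteriorate with the maximum delay. We show that the relevant quantity is instead the \emph{jitter} $J$, the factor by which the pace of a single machine varies over time. For all $K\ge6$ and $J\ge1$, the scale needed for convergence is $\Theta(K\sqrt J)$ when the local problems are solved to constant relative accuracy. Above this threshold, DisDCA with no barrier converges at the synchronous rate for that scale, up to a constant, however unequal the machines are and however long the delays. For nearly orthogonal data, a logarithmic factor replaces $K$. Below the threshold, the algorithm can diverge exponentially on ridge regression. In particular, no scale is safe for all schedules, even on six machines.
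\end{abstract}

\section{Introduction}
A synchronous distributed algorithm runs at the speed of its slowest machine. The obvious remedy is to let each machine send its update when it is ready, fetch the current model, and continue. Updates are then computed from outdated models, and one has to decide how strongly to damp them.

We study this question for the practical DisDCA \citep{Yang13a}. \citet{Yang13b} proved its convergence when the data on different machines are orthogonal, and posed asynchronous communication as an open problem. The synchronous algorithm was later analyzed for general data, as an instance of CoCoA$^+$, by \citet{Ma15}. The asynchronous case is difficult because the data do not move. A slow machine always updates the same block, so the delays and the blocks are completely correlated. The asynchronous versions of \citet{Pal16} and \citet{Huo19} therefore keep the delays bounded. The general theory of asynchronous block updates requires either a form of diagonal dominance or a step size that shrinks with the delay \citep{BT89,Davis16,Sun17}. Under these guarantees, one slow machine forces all the others to wait or to take small steps.

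This paper determines the necessary damping up to a constant factor. It does not depend on how the speeds of different machines compare. It depends on how much the speed of each machine fluctuates, and it grows as the square root of this fluctuation. The upper bound rests on an inequality that controls the movement of the model by the progress made in the meantime, with no dependence on the number of updates. The lower bound uses five fast machines that reverse the error vector, almost without shortening it, while the slow machines compute. Both arguments also apply to asynchronous block proximal gradient descent.

\section{DisDCA: the asynchronous updates versus the synchronous updates}
We first fix the notation. Machine $k$ holds $n_k$ of the $n$ examples, as the columns of a nonzero matrix $X_k$. All norms are Euclidean or spectral, and $\|x_i\|\le1$. The losses $\phi_i:\R\to[0,\infty)$ are convex, and the regularizer $g$ is closed and $\lambda$-strongly convex. The primal and dual objectives are
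\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i\cdot w)+g(w),\qquad
D(\alpha)=-\sum_{k=1}^Kh_k(\alpha_k)-g^*(v).
\]
Here $\alpha_k$ is the block of machine $k$, $h_k(\alpha_k)=\frac1n\sum_{i}\phi_{k,i}^*(-\alpha_{k,i})$, and $v=\frac1n\sum_kX_k\alpha_k$. The model associated with $\alpha$ is $w=\nabla g^*(v)$. For $L$-smooth losses, the global and local condition numbers are
\[
c=\frac L\lambda,\qquad \kappa_k=\frac{c\|X_k\|^2}{n}\le\frac{c\,n_k}{n}.
\]
Let $\Pi_k$ be the orthogonal projector onto the range of $X_k$. We call $\chi=\|\sum_k\Pi_k\|\in[1,K]$ the \emph{overlap} of the partition. It equals $1$ exactly when the data on different machines are orthogonal.

\begin{algorithm}[t]
\caption{\bfseries Asynchronous DisDCA on machine $k$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} size $m_k$, scale $\sigma_k$. Initially $\alpha_k=0$, and the server holds $v=0$.
\LOOP
\STATE {\bfseries Read} $w=\nabla g^*(v)$ from the server; set $u=w$ and $\Delta=0$
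\FOR{$j=1$ {\bfseries to} $m_k$}
\STATE Sample a local example $i$ uniformly
\STATE Let $a$ maximize $-\phi_{k,i}^*(-\alpha_{k,i}-a)-a\,x_{k,i}\cdot u-\frac{\sigma_k}{2\lambda n}a^2\|x_{k,i}\|^2$
\STATE $\alpha_{k,i}\leftarrow\alpha_{k,i}+a$, \quad $u\leftarrow u+\frac{\sigma_k}{\lambda n}a\,x_{k,i}$, \quad $\Delta\leftarrow\Delta+\frac1n a\,x_{k,i}$
\ENDFOR
\STATE {\bfseries Write} $v\leftarrow v+\Delta$ at the server
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the practical DisDCA with the barrier removed. The synchronous algorithm is the case in which all machines write together and then read together, and its usual scale is $\sigma_k=K$. In one \emph{round}, a machine that holds $\alpha_k$ and has read $w$ performs coordinate ascent on
\begin{equation}\label{eq:local}
Q(\beta)=h_k(\alpha_k)-h_k(\beta)-w\cdot z-\frac{\sigma_k}{2\lambda}\|z\|^2,\qquad z=\tfrac1nX_k(\beta-\alpha_k).
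\end{equation}
As in \citep{Ma15}, we use only the quality of its output $\alpha_k^+$. For some $\theta\in(0,1]$ we assume that, conditionally on the input of the round,
\begin{equation}\label{eq:theta}
Q(\alpha_k^+)\ge0,\qquad \E[Q(\alpha_k^+)]\ge\theta\sup_\beta Q(\beta).
\end{equation}
Any local solver with this property may be used. For smooth losses, the standard analysis of SDCA \citep{SSZ13,Ma15} shows that Algorithm~\ref{alg} satisfies~\eqref{eq:theta} with
\begin{equation}\label{eq:sdca}
\theta=\min_k\left\{1-\Bigl(1-\frac1{n_k(1+\sigma_kc/n)}\Bigr)^{m_k}\right\}.
\end{equation}
In particular, $\theta\ge1/2$ once $m_k\ge n_k(1+\sigma_kc/n)$.

We number the writes $r=1,2,\ldots$ in the order in which the server applies them, at times $0=t_0<t_1\le t_2\le\cdots$. Round $r$ is the round that ends with write $r$. Let $\alpha^r,v^r,w^r$ be the state formed by the first $r$ writes. Let $r^-$ be the previous write of the same machine, or $0$ if there is none. Round $r$ reads $w^{\hat r}$ for some index with $r^-\le\hat r<r$. The schedule does not depend on the random samples, which is no restriction if the local solver is deterministic.

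We say that the schedule has \textbf{jitter} $J$ if every machine writes infinitely often and there are numbers $\tau_1,\ldots,\tau_K>0$ such that
\begin{equation}\label{eq:jitter}
\begin{aligned}
&t_r-t_{r^-}\le\tau_k\ \text{ for every write $r$ of machine $k$, and}\\
&\text{machine $k$ writes at most $J$ times in every interval $(t,t+\tau_k]$.}
\end{aligned}
\end{equation}
For example, this holds if consecutive writes of machine $k$ are between $\tau_k/J$ and $\tau_k$ apart. Nothing relates the different $\tau_k$, so the delays $r-\hat r$ can be arbitrarily large even when $J=1$. We write $\tmax$ and $\tavg$ for the maximum and the mean of the $\tau_k$.

Finally, let $\alpha(t),w(t)$ be the state after all writes up to time $t$, and put
\[
\epsilon(t)=D(\alpha^*)-D(\alpha(t)),\qquad \gap(t)=P(w(t))-D(\alpha(t)),\qquad \epsilon_0=\epsilon(0).
\]
The following synchronous result is our benchmark.

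\begin{thm}[\citealp{Ma15}]\label{thm:sync}
Let the losses be $L$-smooth, let $g=\frac\lambda2\|\cdot\|^2$, and let all machines use a scale $\sigma\ge\chi$. After $T$ synchronous iterations, the expected dual suboptimality is at most
$\bigl(1-\theta/(1+\sigma\max_k\kappa_k)\bigr)^T\epsilon_0$.
\end{thm}
\noindent{\bf Remark:} An iteration takes time $\tmax$. With $\sigma=K$, balanced data and constant $\theta$, the error is therefore halved in time $O((1+c)\tmax)$.

\section{Analysis of Asynchronous DisDCA above the Threshold}\label{sec:upper}
Let $N$ be the largest number of writes in a time interval $(t,t+2\tmax]$, and let $\ell=1+\lfloor\log_2N\rfloor$. Our condition on the scales is
\begin{equation}\label{eq:cond}
\Gamma:=\min\Bigl\{\sum_k\frac1{\sigma_k},\ \ 2\ell^2\Bigl\|\sum_k\frac{\Pi_k}{\sigma_k}\Bigr\|\Bigr\}\le\frac1{720}\sqrt{\frac\theta J}.
\end{equation}
For a common scale $\sigma$ it reads
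\[
\sigma\ \ge\ 720\sqrt{J/\theta}\;\min\{K,\ 2\chi\ell^2\}.
\]
The first term of the minimum does not involve the delays. The second, which is useful for nearly orthogonal data, involves only their logarithm. We have not optimized the numerical constants in this paper.

\begin{thm}\label{thm:smooth}
Assume \eqref{eq:theta}, \eqref{eq:jitter} and \eqref{eq:cond}, and let the losses be $L$-smooth. Put $\mathcal T=\max_k\tau_k(1+2\sigma_k\kappa_k)$. Then for all $t\ge0$,
\[
\E[\epsilon(t)]\le2\exp\Bigl(-\frac{\theta t}{10\mathcal T}\Bigr)\epsilon_0
\]
and
\[
\E[\gap(t)]\le\frac{12}\theta\max_k(1+2\sigma_k\kappa_k)\exp\Bigl(-\frac{\theta t}{10\mathcal T}\Bigr)\epsilon_0 .
\]
\end{thm}

\begin{thm}\label{thm:lip}
Assume \eqref{eq:theta}, \eqref{eq:jitter} and \eqref{eq:cond}, and let the losses be $G$-Lipschitz. Put $T_0=20\tmax/\theta$. Let $\bar w,\bar\alpha$ be the averages of $w(t),\alpha(t)$ over $[0,T]$ with weight proportional to $t+T_0$. Then
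\[
\E[P(\bar w)-D(\bar\alpha)]\le\frac{2T_0^2}{T^2}\,\epsilon_0+\frac{480\,G^2}{\theta\lambda T}\sum_k\tau_k\sigma_k\Bigl(\frac{n_k}n\Bigr)^2 .
\]
\end{thm}

\noindent{\bf Remark:} Take balanced data and constant $J$ and $\theta$. A common scale $O(K)$, chosen without knowing the speeds, recovers the synchronous halving time $O((1+c)\tmax)$. Scales $\sigma_k$ of order $K\tavg/\tau_k$ also satisfy~\eqref{eq:cond}, and give the halving time
\[
O(\tmax+c\,\tavg).
\]
The condition number then multiplies the average length of a round, and the slowest machine contributes an additive term. For Lipschitz losses, such as the hinge loss, the common scale already gives the leading term $O(G^2\tavg/(\lambda T))$.

Jitter can be controlled locally. A machine that knows a bound $\tau_k$ on its own rounds can write at the multiples of $\tau_k$, and if all machines do so then $J=1$. No machine waits for another. The theorems also cover small $m_k$: by~\eqref{eq:sdca}, the factor $\theta^{-1/2}$ grows only like $\sqrt\sigma$ for smooth losses, so a large enough scale always satisfies~\eqref{eq:cond}.

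To compare with the general theory, consider minimizing $f(\alpha)+\sum_kh_k(\alpha_k)$, where $f$ is convex and $L_f$-smooth and each $h_k$ is strongly convex. The proof of Theorem~\ref{thm:smooth} uses the losses only through the strong convexity of $h_k$. It therefore applies with $g^*=f$ and with coordinate embeddings in place of $X_k/n$, for which $\chi=1$. An exact round is then a block proximal gradient step of length $1/(\sigma L_f)$. Thus a step of order
\begin{equation}\label{eq:step}
\frac1{L_f\sqrt J\,\min\{K,\ell^2\}}
\end{equation}
is safe. For deterministic block orders with maximum delay $d$, the known safe steps have order $1/(L_fd)$ \citep{BT89,Sun17} or $1/(L_f\sqrt{\rho d})$, where $\rho$ is the largest number of updates of one block within a delay window \citep{Davis16}. Those results also cover nonconvex problems and inconsistent reads. For machines with constant speeds, however, both steps shrink in proportion to $\min_k\tau_k/\tmax$, whereas \eqref{eq:step} stays above $1/(KL_f)$. The steps of \citet{Ubl22} and \citet{Wu22} adapt to local or observed delays, and still decrease with them.

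Delay-free steps are known in other settings. \citet{Mish18} obtain them for a primal method that averages the latest local iterates. \citet{Wu23} obtain them for a coordinate method in which every worker samples from all blocks, independently of the delays, so every worker needs all the data. For asynchronous gradient descent on a common objective, a step of order $1/(KL_f)$ is safe under arbitrary delays \citep{Pure26}. Section~\ref{sec:lower} shows that this last statement has no analogue when workers own their blocks.

\subsection{Proof}
Dividing the objective by $\lambda$ rescales $\alpha$ and leaves the models $w^r$ unchanged. So we assume $\lambda=1$ in this subsection and in the proofs of its lemmas. Then $g^*$ is $1$-smooth.

Consider round $r$ of machine $k$. Let $\Delta_r=v^r-v^{r-1}$, which lies in the range of $\Pi_k$, and let $Q_r$ be the local objective~\eqref{eq:local}. Define
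\begin{align*}
\delta_r&=\sup_\beta Q_r(\beta), &
e_r&=h_k(\alpha_k^{r-1})-h_k(\alpha_k^r)-w^{\hat r}\cdot\Delta_r,\\
\omega_r&=\frac1{\sigma_k}\max_{r^-\le i\le j\le r}\|\Pi_k(w^j-w^i)\|^2, &
\pi_r&=\delta_r+\frac{\omega_r}2 .
\end{align*}
Here $\delta_r$ is the gain available to the machine, $e_r$ is the gain it predicts from its outdated model, and $\omega_r$ measures how far the model moves between its two writes. Since $e_r=Q_r(\alpha^r_k)+\frac{\sigma_k}2\|\Delta_r\|^2$, assumption~\eqref{eq:theta} gives
\begin{equation}\label{eq:e}
\sigma_k\|\Delta_r\|^2\le2e_r,\qquad \theta\,\E[\delta_r]\le\E[e_r].
\end{equation}
For $a\le b$ put
\[
H(a,b)=\sum_{a<r\le b}(e_r+\theta\delta_r).
\]

The proof has three parts: (1) relating a single round to the dual objective and the duality gap; (2) bounding the terms $\omega_r$ by $H$; and (3) integrating over time. The lemmas are proved in the appendix.

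The first lemma adapts the usual SDCA argument \citep{SSZ13,Ma15} to an outdated model. Let $r_k(t)$ be the first write of machine $k$ after time $t$.

\begin{lemma}\label{lem:local}
Let $r$ be a round of machine $k$.
\begin{itemize}
\item[(a)] For every $\beta$, with $z=X_k(\beta-\alpha_k^{r-1})/n$,
\[
h_k(\alpha_k^{r-1})-h_k(\beta)-w^{\hat r}\cdot z\le\delta_r+\sqrt{2\sigma_k\delta_r}\,\|z\| .
\]
\item[(b)] $D(\alpha^r)-D(\alpha^{r-1})\ge e_r/2-\omega_r$.
\item[(c)] For smooth losses, $\gap(t)\le\sum_k(1+2\sigma_k\kappa_k)\pi_{r_k(t)}$. For $G$-Lipschitz losses and any $s_k\in(0,1]$,
\[
\gap(t)\le\sum_k\Bigl(\frac{\pi_{r_k(t)}}{s_k}+4s_k\sigma_kG^2\frac{n_k^2}{n^2}\Bigr).
\]
\end{itemize}
\end{lemma}

For the second part we must add up movements that different machines observe over different intervals. The next lemma does this by the dyadic decomposition of Rademacher and Menshov.

\begin{lemma}\label{lem:sample}
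Let $a<b\le a+N$, and suppose that $\|w^j-w^i\|^2\le B\,H(i,j)$ whenever $a\le i\le j\le b$. For each $k$, let $\mathcal A_k$ be a family of disjoint intervals $(i,j]\subseteq(a,b]$. Then
\[
\sum_k\frac1{\sigma_k}\sum_{(i,j]\in\mathcal A_k}\|\Pi_k(w^j-w^i)\|^2\le\Gamma B\,H(a,b).
\]
\end{lemma}

The Cauchy--Schwarz inequality gives a value of $B$ proportional to the number of writes, and this is how the delay enters the classical analyses. Our main lemma removes that factor.

\begin{lemma}\label{lem:key}
Under the assumptions \eqref{eq:theta}, \eqref{eq:jitter} and \eqref{eq:cond}, every run of the algorithm satisfies
\[
\|w^b-w^a\|^2\le30\sqrt{J/\theta}\;H(a,b)\qquad\text{for all }a<b\le a+N .
\]
\end{lemma}

The idea is to compare both endpoints with the model at a random time between them. A machine that writes $z$ times can move its block by about $\sqrt z$ times the square root of its progress. At a random time, however, the same machine is within about $\sqrt{J/z}$ times that square root of being stationary. By convexity only the product of these two quantities matters, and $z$ cancels.

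We turn to the third part. Let $\mu$ be a smooth positive weight with $0\le\mu'\le\mu/(10\tmax)$, and fix $T$. Let $U_i$ be the set of writes with $t_r\le T$ and $i\tmax<t_r\le(i+1)\tmax$. The set $U_{i-1}\cup U_i$ consists of at most $N$ consecutive writes, and it contains $(r^-,r]$ for each $r\in U_i$. Lemmas~\ref{lem:sample} and~\ref{lem:key} give
\[
\sum_{r\in U_i}\omega_r\le\frac1{24}\sum_{r\in U_{i-1}\cup U_i}(e_r+\theta\delta_r).
\]
The weight changes by a factor of at most $3/2$ in time $2\tmax$, and each write appears on the right for two values of $i$. With~\eqref{eq:e}, we get
\[
\sum_{t_r\le T}\mu(t_r)\E[\omega_r]\le\frac{\mathcal E}4,\qquad\text{where }\ \mathcal E=\sum_{t_r\le T}\mu(t_r)\E[e_r].
\]
Put $V(T)=\sum_{t_r\le T}\mu(t_r)\E[\pi_r]$. Then $\theta V(T)\le\frac98\mathcal E$. By Lemma~\ref{lem:local}(b), the weighted sum of the expected dual increments is at least $\mathcal E/4\ge\theta V(T)/5$. Integration by parts yields
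\begin{equation}\label{eq:master}
\mu(T)\E[\epsilon(T)]+\frac\theta5V(T)\le\mu(0)\epsilon_0+\int_0^T\mu'(t)\E[\epsilon(t)]\,dt .
\end{equation}

Suppose now that, for a constant $C\ge0$ and all $t$,
\begin{equation}\label{eq:weight}
\mu'(t)\,\gap(t)\le\frac\theta{10}\,\mu(t)\sum_k\frac{\pi_{r_k(t)}}{\tau_k}+C .
\end{equation}
We have $r_k(t)=r$ only for $t\in[t_{r^-},t_r)$, an interval of length at most $\tau_k$. Hence, for all $T$,
\begin{equation}\label{eq:intgap}
\int_0^T\mu'(t)\E[\gap(t)]\,dt\le\frac\theta{10}V(T+\tmax)+CT .
\end{equation}
Since $\epsilon\le\gap$, this bounds the integral in~\eqref{eq:master} up to time $T-\tmax$ by $\frac\theta{10}V(T)+CT$. The rest of that integral is at most $\Lambda(T)/10$, where $\Lambda(T)=\sup_{t\le T}\mu(t)\E[\epsilon(t)]$. So
\[
\mu(T)\E[\epsilon(T)]+\frac\theta{10}V(T)\le\mu(0)\epsilon_0+CT+\frac{\Lambda(T)}{10}.
\]
Taking the supremum over horizons up to $T$ shows that $\Lambda(T)\le\frac{10}9(\mu(0)\epsilon_0+CT)$. Therefore
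\begin{equation}\label{eq:final}
\mu(T)\E[\epsilon(T)]+\frac\theta{10}V(T)\le\frac{10}9\bigl(\mu(0)\epsilon_0+CT\bigr).
\end{equation}

For Theorem~\ref{thm:smooth}, take $\mu(t)=\exp(\theta t/(10\mathcal T))$. Lemma~\ref{lem:local}(c) gives~\eqref{eq:weight} with $C=0$, and \eqref{eq:final} gives the first bound. The same lemma gives
\[
\mu(t)\E[\gap(t)]\le\max_k(1+2\sigma_k\kappa_k)\,V(t+\tmax),
\]
and $V\le12\epsilon_0/\theta$ by~\eqref{eq:final}. This is the second bound.

For Theorem~\ref{thm:lip}, take $\mu(t)=(t+T_0)^2$ and $s_k=20\tau_k/(\theta(t+T_0))$. Lemma~\ref{lem:local}(c) gives~\eqref{eq:weight} with $C=\frac{160G^2}\theta\sum_k\tau_k\sigma_kn_k^2/n^2$. By \eqref{eq:intgap} and~\eqref{eq:final},
\[
\int_0^T\mu'(t)\E[\gap(t)]\,dt\le2T_0^2\epsilon_0+3C(T+\tmax).
\]
Divide by $\int_0^T\mu'=T(T+2T_0)$, and use the convexity of $P$ and the concavity of $D$. \qed

\section{Analysis of Asynchronous DisDCA below the Threshold}\label{sec:lower}
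We now show that the factor $\sqrt J$ is necessary, and that it multiplies the overlap. Ridge regression means $\phi_i(z)=(z-y_i)^2/2$ and $g=\frac\lambda2\|\cdot\|^2$.

\begin{thm}\label{thm:lower}
Let $J\ge1$, $q\ge1$ and $K\ge q+5$ be integers, and let
\[
2\le\sigma\le\frac{q\sqrt J}{20000}.
\]
There are unit vectors distributed over $K$ machines with overlap $\chi\le q+5$, a number $\lambda>0$, and a periodic schedule with jitter $J$ that have the following property. For every sufficiently large $m$, and also for exact local solutions, there are labels such that Algorithm~\ref{alg} with $\sigma_k=\sigma$ and $m_k=m$ diverges on ridge regression: $\E[\epsilon(t)]$ grows exponentially along the ends of the periods.
\end{thm}

\noindent{\bf Remark:} Take $q=K-5$, and note that the lockstep example below rules out every $\sigma<K/2$. Together with Theorem~\ref{thm:smooth}, this shows that for $K\ge6$ and $\theta\ge1/2$ the smallest scale above which convergence is guaranteed is $\Theta(K\sqrt J)$. For overlap at most $\chi\ge6$, the two theorems place it at $\chi\sqrt J$, up to constants and the factor $\ell^2$. With $q=1$ and exact rounds, the example is block proximal gradient descent with step $1/\sigma$ on six blocks of a convex quadratic with $L_f\le6$. So the dependence on $J$ in~\eqref{eq:step} is optimal as well.

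In the example, $q$ slow machines read the model and compute a correction to its error. Meanwhile five fast machines rotate the error by the angle $\pi$, and lose only a fraction $O(1/\sqrt J)$ of its length. The corrections then arrive with the wrong sign and lengthen the error by a fraction $q/\sigma$.

That products of a few projections can turn a vector almost without loss was discovered by \citet{Pas12} and refined by \citet{KM14}, in their counterexamples to the Amemiya--Ando conjecture. There the order of the projections is unrestricted. We need a different construction, because every machine must keep working within a factor $J$ of its full speed and the loss must have the optimal order.

\subsection{Proof}
The proof has four parts: (1) a reduction to projections; (2) a planar device that is switched on or off by the frequency at which two machines alternate; (3) a rotation built from such devices; and (4) the assembly.

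\paragraph{Reduction to projections.}
Each machine will be given a subspace, and $X_k$ will be an orthonormal basis of it. Machines not mentioned below hold one vector orthogonal to all other data, and write once per period. Simultaneous writes are applied before the reads that follow them. All machines write at the end of a period.

Let $X=(X_1,\ldots,X_K)$ and $\beta=(\alpha-\alpha^*)/(\lambda n)$, so that $w-w^*=X\beta$. An exact round that reads $w$ adds
\[
-\frac{\lambda n\beta_k+X_k^\top(w-w^*)}{\lambda n+\sigma}
\]
to $\beta_k$. One period therefore multiplies $\beta$ by a matrix $\Psi(\lambda)$, which is continuous at $\lambda=0$. At $\lambda=0$ the error of the model, which we again call $w$, follows the rule
\begin{equation}\label{eq:proj}
\text{a machine that has read $w$ adds $-\Pi_kw/\sigma$ when it writes.}
\end{equation}
Let $\Phi$ be the period map of~\eqref{eq:proj}. We claim that it suffices to make the spectral radius of $\Phi$ exceed $1$.

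Indeed, $X\Psi(0)=\Phi X$. Since $\Phi-I$ maps into the range of $X$, this range contains every eigenvector of $\Phi$ whose eigenvalue is not $1$. So $\Psi(0)$ has spectral radius above $1$, and so does $\Psi(\lambda)$ for a small $\lambda>0$. With $m$ sampled steps, the conditional mean of an update is linear in its input, and it tends to the exact update as $m\to\infty$ by~\eqref{eq:sdca}. Thus, for all large $m$, the period map of $\E[\beta]$ has spectral radius above $1$ as well.

The initial error $-(\lambda nI+X^\top X)^{-1}y$ can be any vector. Choose the labels $y$ so that it is the nonzero real or imaginary part of a dominant eigenvector. Then $\|\E[\beta]\|$ grows exponentially. So does $\E[\epsilon]$, by the strong concavity of $D$ and Jensen's inequality. This proves the claim.

Put $M=\lfloor\sqrt J\rfloor$. If $M<180$, then $\sigma<q/2$. In this case let $q$ machines hold the same unit vector and work in lockstep, so that $\Phi$ has the eigenvalue $1-q/\sigma<-1$. From now on $M\ge180$.

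\paragraph{A switch.}
For $\gamma\in(0,\pi/2)$, consider the unit vectors
\[
b_1=(1,0),\qquad b_2=(\cos\gamma,\sin\gamma),\qquad b_3=(\cos\gamma,-\sin\gamma).
\]
Three machines act on $z\in\R^2$. After reading $z$, the first adds $b_1(1-b_1\cdot z)/\sigma$. We call the coefficient of $b_1$ its \emph{current}, and the constant $1$ the \emph{input}. The other two add $-b_2(b_2\cdot z)/\sigma$ and $-b_3(b_3\cdot z)/\sigma$.

In each unit of time the first machine performs $J$ rounds. One of the other two \emph{hurries}, and performs $J$ rounds in lockstep with it. The remaining machine performs a single round, which lasts the whole unit. The second and third machines exchange these roles every $p$ units.

\begin{lemma}\label{lem:switch}
The linear part of the map over $2p$ units has norm less than $1$, so there is a unique periodic orbit. Let $I(\gamma,p)$ be the total current per unit of time, averaged along this orbit. Then
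\[
\lim_{\gamma\to0}I(\gamma,p)\ge\frac J{2\sigma}\quad\text{for each $p$},\qquad
0<\lim_{p\to\infty}I(\gamma,p)\le\frac4\sigma\quad\text{for each $\gamma$}.
\]
\end{lemma}

The device behaves like a switched capacitor, which conducts well only when it is switched quickly. Choosing $p_1,\gamma_1,p_2,\gamma_2,\ldots,\gamma_{M-1},p_M$ in this order, we can arrange that
\begin{equation}\label{eq:onoff}
I(\gamma_l,p_j)\ge\frac J{3\sigma}\ \text{ if }l\ge j\ \text{(\emph{on})},\qquad
0<I(\gamma_l,p_j)\le\frac5\sigma\ \text{ if }l<j\ \text{(\emph{off})}.
\end{equation}
The range of the $p_j$ is enormous, but it costs no jitter.

\paragraph{A rotation.}
Let $\psi_j=\pi j/M$, $a_j=(\cos\psi_j,\sin\psi_j)$ and $a_j^\perp=(-\sin\psi_j,\cos\psi_j)$. Thus $a_M=-a_0$. For $\xi\in\R^M$ put $x(\xi)=\sum_{i=1}^M\xi_ia_i$. For $1\le l<M$ define the linear functionals
\[
F_l^+(\xi)=\sum_{i>l}s_{il}\xi_i,\qquad F_l^-(\xi)=\sum_{i\le l}s_{il}\xi_i,\qquad s_{il}=\sin(\psi_i-\psi_l)-\sin(\psi_i-\psi_{l+1}).
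\]
We have $|s_{il}|\le\pi/M$. Since $s_{l+1,l}=s_{ll}=\sin(\pi/M)\ne0$, these functionals vanish together only at $\xi=0$. Telescoping in $l$ gives, for $1\le j\le M$,
\begin{equation}\label{eq:tele}
a_j^\perp\cdot x(\xi)=\sum_i\xi_i\sin(\psi_i-\psi_j)=\sum_{l\ge j}F_l^+(\xi)-\sum_{l<j}F_l^-(\xi).
\end{equation}
Define the positive definite quadratic forms
\[
A_j(\xi)=\sum_{l=1}^{M-1}\Bigl[I(\gamma_l,p_j)\,F_l^+(\xi)^2+I(\gamma_{M-l},p_{M+1-j})\,F_l^-(\xi)^2\Bigr].
\]
By~\eqref{eq:onoff}, the terms that are on are exactly the $M-1$ terms in~\eqref{eq:tele}. Put $\varrho=J/(6\sigma M)$ and $\eta=18/M$. The Cauchy--Schwarz inequality gives
\[
A_j(\xi)\ge2\varrho\,(a_j^\perp\cdot x(\xi))^2 .
\]
At the $j$-th standard basis vector, all the terms that are on vanish. So the value of $A_j$ there is at most $5\pi^2/(\sigma M)=30\pi^2\varrho/J\le\eta^2\varrho$.

Let $\xi_0$ be the orthogonal projection of $\xi$ onto $\ker x$. Choose $\varsigma>0$ so small that $A_j(\xi)\ge2\varrho\|\varsigma\xi_0\|^2$ for all $j$ and $\xi$. The bijection $\xi\mapsto(x(\xi),\varsigma\xi_0)$ identifies $\R^M$ with the Euclidean space $Y=\R^2\oplus\ker x$. We regard $a_j$ and $F_l^\pm$ as vectors of $Y$, and $A_j$ as a symmetric matrix on $Y$. The standard basis vectors have length at least $1$ in $Y$. Averaging the two lower bounds on $A_j$, we obtain
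\begin{equation}\label{eq:Aj}
A_j\succeq\varrho\,(I-a_ja_j^\top),\qquad\lambda_{\min}(A_j)\le\eta^2\varrho .
\end{equation}

\begin{lemma}\label{lem:rot}
Under~\eqref{eq:Aj}, the matrix
\[
\Phi_0=e^{-2A_M/\varrho}\cdots e^{-2A_1/\varrho}-\frac q\sigma\,a_0a_0^\top
\]
has spectral radius at least $1-53M\eta^2+q/\sigma$.
\end{lemma}

Here $53M\eta^2=17172/M$, whereas $q/\sigma\ge20000/(M+1)$. Since $M\ge180$, the spectral radius of $\Phi_0$ exceeds $1$.

\paragraph{Assembly.}
The feature space is the orthogonal sum of $Y$ and one plane for each functional. The plane of $F_l^+$ carries a switch with angle $\gamma_l$, and the plane of $F_l^-$ carries one with angle $\gamma_{M-l}$. For a small $\zeta>0$, the subspaces are as follows.
\begin{itemize}
\item Machine 1 has the span of the vectors $b_1-\zeta F_l^\pm$, with $b_1$ taken in the plane of $F_l^\pm$.
\item Machines 2 and 3 have the spans of the vectors $b_2$ and $b_3$, respectively, in the $+$ planes. Machines 4 and 5 have the same in the $-$ planes.
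\item Each of $q$ slow machines has the line spanned by $a_0$.
\end{itemize}
Clearly $\chi\le q+5$.

A period consists of the phases $j=1,\ldots,M$. In phase $j$, machines 2 and 3 exchange roles every $p_j$ units, and machines 4 and 5 every $p_{M+1-j}$ units. This pattern repeats after $T_j=2p_jp_{M+1-j}$ units, and the phase consists of $\lfloor2/(\varrho\zeta^2T_j)\rfloor$ repetitions. Machine 1 always performs $J$ rounds per unit. The slow machines read at the start of the period and write at its end. The rounds of machines 2 to 5 last $1$ or $1/J$, and every other machine has a constant pace. So the jitter is $J$.

Write $w=y+\zeta z$, where $y\in Y$ and $z$ lies in the sum of the planes.

\begin{lemma}\label{lem:avg}
As $\zeta\to0$, the map applied by machines 1 to 5 during phase $j$ converges to
\[
(y,z)\mapsto\bigl(e^{-2A_j/\varrho}y,\ Z_je^{-2A_j/\varrho}y\bigr)
\]
for some matrix $Z_j$.
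\end{lemma}

In the coordinates $(y,z)$, the period map $\Phi$ therefore converges to a block triangular matrix with diagonal blocks $\Phi_0$ and $0$. The spectral radius is continuous and does not depend on the coordinates. So it exceeds $1$ for small $\zeta>0$, which proves Theorem~\ref{thm:lower}. \qed

\section{Conclusions and Open Problems}
We have answered the question of \citet{Yang13b} on asynchronous communication. The practical DisDCA needs no barrier and no bound on the delays. It needs a scale of order $K\sqrt J$, and this order cannot be improved. Machines that are slow but steady do not affect the safe scale, whereas four machines with a fluctuating pace can defeat any fixed scale.

Three questions remain. First, can the factor $\ell^2$ for nearly orthogonal data be removed, or replaced by a power of $\log K$? Second, is the factor $\theta^{-1/2}$ necessary when the local solver is SDCA with few steps? Third, our constants leave open whether the original scale $K$ itself is safe when $J=1$.

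\begin{thebibliography}{99}
\bibitem[arXiv:2612.47628(2026)]{Pure26}
Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628, 2026.
\bibitem[Bertsekas and Tsitsiklis(1989)]{BT89}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem[Davis(2016)]{Davis16}
D.~Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526, 2016.
\bibitem[Huo and Huang(2019)]{Huo19}
Z.~Huo and H.~Huang. Straggler-agnostic and communication-efficient distributed primal-dual algorithm for high-dimensional data mining. arXiv:1910.04235, 2019.
\bibitem[Kopeck\'a and M\"uller(2014)]{KM14}
E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Mathematica}, 223, 2014.
\bibitem[Ma et~al.(2015)]{Ma15}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c}. Adding vs.\ averaging in distributed primal-dual optimization. In \emph{ICML}, 2015.
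\bibitem[Mishchenko et~al.(2018)]{Mish18}
K.~Mishchenko, F.~Iutzeler, J.~Malick, and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. In \emph{ICML}, 2018.
\bibitem[Pal et~al.(2016)]{Pal16}
S.~Pal, T.~Xu, T.~Yang, S.~Rajasekaran, and J.~Bi. Hybrid-DCA: A double asynchronous approach for stochastic dual coordinate ascent. arXiv:1610.07184, 2016.
\bibitem[Paszkiewicz(2012)]{Pas12}
A.~Paszkiewicz. The Amemiya--Ando conjecture falls. arXiv:1203.3354, 2012.
\bibitem[Shalev-Shwartz and Zhang(2013)]{SSZ13}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
\bibitem[Sun et~al.(2017)]{Sun17}
T.~Sun, R.~Hannah, and W.~Yin. Asynchronous coordinate descent under more realistic assumptions. In \emph{NIPS}, 2017.
\bibitem[Ubl and Hale(2022)]{Ubl22}
M.~Ubl and M.~T. Hale. Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes. arXiv:2203.11307, 2022.
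\bibitem[Wu et~al.(2022)]{Wu22}
X.~Wu, S.~Magn\'usson, H.~R. Feyzmahdavian, and M.~Johansson. Delay-adaptive step-sizes for asynchronous learning. In \emph{ICML}, 2022.
\bibitem[Wu et~al.(2023)]{Wu23}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson. Delay-agnostic asynchronous coordinate update algorithm. In \emph{ICML}, 2023.
\bibitem[Yang(2013)]{Yang13a}
T.~Yang. Trading computation for communication: Distributed stochastic dual coordinate ascent. In \emph{NIPS}, 2013.
\bibitem[Yang et~al.(2013)]{Yang13b}
T.~Yang, S.~Zhu, R.~Jin, and Y.~Lin. Analysis of distributed stochastic dual coordinate ascent. arXiv:1312.1031, 2013.
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:local}}
Write $\alpha=\alpha_k^{r-1}$, and drop the subscript $k$ from $h$, $\sigma$ and $\kappa$. For smooth losses, $h$ is $1/(cn)$-strongly convex, and $\|\beta-\alpha\|^2/(cn)\ge\|z\|^2/\kappa$. For other losses, read $1/\kappa$ as $0$. For $s\in(0,1]$, the inequality $Q_r(\alpha+s(\beta-\alpha))\le\delta_r$ then gives
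\begin{equation}\label{eq:s}
h(\alpha)-h(\beta)-w^{\hat r}\cdot z\le\frac{\delta_r}s+\Bigl(\frac{s\sigma}2-\frac{1-s}{2\kappa}\Bigr)\|z\|^2 .
\end{equation}

(a) Discard the negative term in~\eqref{eq:s} and take $s=\min\{1,\sqrt{2\delta_r/\sigma}/\|z\|\}$. If $\delta_r=0$, let $s\to0$.

(b) By convexity, $g^*(v^r)-g^*(v^{r-1})\le w^r\cdot\Delta_r$. Hence, by~\eqref{eq:e},
\[
D(\alpha^r)-D(\alpha^{r-1})\ge e_r-(w^r-w^{\hat r})\cdot\Delta_r\ge e_r-\omega_r-\frac\sigma4\|\Delta_r\|^2\ge\frac{e_r}2-\omega_r .
\]

(c) Let $j$ be the last write up to time $t$. Since $g(w^j)+g^*(v^j)=w^j\cdot v^j$ and $\phi_i^{**}=\phi_i$,
\[
\gap(t)=\sum_k\sup_\beta\Bigl\{h_k(\alpha_k^j)-h_k(\beta)-\tfrac1n\,w^j\cdot X_k(\beta-\alpha_k^j)\Bigr\}.
\]
For $r=r_k(t)$ we have $r^-\le j<r$. Thus $\alpha_k^j=\alpha_k^{r-1}$, and
$(w^{\hat r}-w^j)\cdot z\le\frac{\omega_r}{2s}+\frac{s\sigma}2\|z\|^2$.
By~\eqref{eq:s}, the expression in braces is at most
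\[
\frac{\pi_r}s+\Bigl(s\sigma-\frac{1-s}{2\kappa}\Bigr)\|z\|^2 .
\]
For smooth losses, the choice $s=1/(1+2\sigma\kappa)$ removes the second term. For Lipschitz losses, the domain of $h$ lies in $[-G,G]^{n_k}$, so $\|z\|\le2Gn_k/n$. \qed

\medskip
We also record why all expectations in Section~\ref{sec:upper} are finite. Taking $\beta=\alpha_k^r$ and $s=1/2$ in~\eqref{eq:s} gives $e_r\le4\delta_r$. Moreover,
\[
\delta_r\le h(\alpha)+\frac1n\,w^{\hat r}\cdot X_k\alpha+\frac1n\sum_i\phi_{k,i}(x_{k,i}\cdot w^{\hat r}).
\]
By induction, $\delta_r$, $e_r$, $\Delta_r$ and $h_k(\alpha_k^r)$ have deterministic bounds for each $r$.

\subsection*{Proof of Lemma~\ref{lem:sample}}
Since $H$ is additive, the inner sum is at most $BH(a,b)$ for each $k$. This gives the bound with $\sum_k1/\sigma_k$.

For the other bound, consider the dyadic intervals $(a+i2^l,\,a+(i+1)2^l]\subseteq(a,b]$ with $0\le l<\ell$. Write $w(U)$ for the increment of $w$ over such an interval $U$. Every interval in $\mathcal A_k$ is a disjoint union of at most $2\ell$ dyadic intervals, and for a fixed $k$ no dyadic interval is used twice. So the sum is at most
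\[
2\ell\sum_U\sum_k\frac{\|\Pi_kw(U)\|^2}{\sigma_k}\le2\ell\,\Bigl\|\sum_k\frac{\Pi_k}{\sigma_k}\Bigr\|\sum_U\|w(U)\|^2 .
\]
Each of the $\ell$ levels contributes at most $BH(a,b)$ to the last sum. \qed

\subsection*{Proof of Lemma~\ref{lem:key}}
Put $\nu=J/\theta\ge1$. Fix a run of the algorithm and a window of at most $N$ consecutive writes. Let $B$ be the least constant such that $\|w^j-w^i\|^2\le BH(i,j)$ for all intervals $(i,j]$ in this window. It is finite, because $H(i,j)=0$ forces $w^j=w^i$ by~\eqref{eq:e}. We must show that $B\le30\sqrt\nu$, and we may assume $B>0$.

Let $(a,b]$ be an interval that attains equality, with $H=H(a,b)>0$. Let $S_k$ and $R_k$ be the sums of $e_r$ and of $\delta_r$ over the writes of machine $k$ in $(a,b]$. Let $S$ and $R$ be their totals, so that $H=S+\theta R$. Lemma~\ref{lem:sample} applies on $(a,b]$, and we denote its bound by $W=\Gamma BH$.

\paragraph{Step 1: a random pivot.}
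Let $r_1<\cdots<r_z$ be the writes of machine $k$ in $(a,b]$, where $z=z_k$. They cut $\{a,\ldots,b\}$ into cells $0,\ldots,z$. Cell $i$ consists of the indices $p$ such that exactly $i$ of these writes are at most $p$.

Let $T=t_b-t_{a+1}$. If $T=0$, put $p=b$. Otherwise draw a uniform time in $[t_{a+1},t_b)$, and let $p$ be the last write up to that time. The times that lead to a given cell lie between two consecutive writes of machine $k$, or before its first write. By~\eqref{eq:jitter}, each cell therefore has probability at most $\min\{1,\tau_k/T\}$. Also $z_k\le J(1+T/\tau_k)$. Hence
\begin{equation}\label{eq:cell}
z_k\cdot\Pr(p\in\text{cell }i)\le2J\qquad\text{for all $k$ and $i$}.
\end{equation}
Below, $\E_p$ denotes the average over the pivot only.

\paragraph{Step 2: convexity.}
As $g^*$ is convex and $1$-smooth, for every $j$ we have
\[
\tfrac12\|w^j-w^p\|^2\le g^*(v^j)-g^*(v^p)-w^p\cdot(v^j-v^p).
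\]
Also $w^{r-1}\cdot\Delta_r\le g^*(v^r)-g^*(v^{r-1})\le w^r\cdot\Delta_r$. Apply the first inequality with $j=a$ and $j=b$, and telescope. This gives
\begin{equation}\label{eq:breg}
\frac{BH}4=\frac14\|w^b-w^a\|^2\le\sum_{a<r\le b}\varepsilon_r\,(w^{\tilde r}-w^p)\cdot\Delta_r ,
\end{equation}
where $(\varepsilon_r,\tilde r)=(1,r)$ for $r>p$, and $(\varepsilon_r,\tilde r)=(-1,r-1)$ for $r\le p$.

Call machine $k$ \emph{busy} if $z_k>2\nu$, which implies $z_k\ge3$. Call the writes $r_2,\ldots,r_{z-1}$ of a busy machine \emph{inner}, and all other writes in $(a,b]$ \emph{outer}.

\paragraph{Step 3: outer writes.}
A machine has at most $2\nu$ outer writes. By~\eqref{eq:e}, their lengths $\|\Delta_r\|$ sum to at most $2\sqrt{\nu S_k/\sigma_k}$. For each machine, select the outer write with the largest $\|\Pi_k(w^{\tilde r}-w^p)\|$. Apply the Cauchy--Schwarz inequality over $k$, and then Lemma~\ref{lem:sample} with one interval per machine. The outer writes contribute at most
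\begin{equation}\label{eq:t0}
2\sqrt{\nu WS}
\end{equation}
to~\eqref{eq:breg}.

\paragraph{Step 4: inner writes.}
Let machine $k$ be busy, and let $p$ lie in its cell $i$. Put $\iota=\min\{\max\{i+1,2\},z\}$, and call $r_\iota$ the \emph{reference round} of the machine. Let $y_k$ be the model read in that round, and let $d_k=\delta_{r_\iota}$. An inner write $r_l$ has $\varepsilon_{r_l}=1$ exactly when $l\ge\iota$. We split
\[
w^{\tilde r}-w^p=(w^{\tilde r}-w^{\hat r})+(w^{\hat r}-y_k)+(y_k-w^p)
\]
and bound the three contributions. By~\eqref{eq:e}, the inner writes of machine $k$ satisfy
\begin{equation}\label{eq:len}
\sum_r\|\Delta_r\|\le\sqrt{2z_kS_k/\sigma_k}.
\end{equation}

\emph{First term.} For the inner writes of one machine, the intervals $(\hat r,\tilde r]$ are disjoint and lie in $(a,b]$. By Lemma~\ref{lem:sample} and~\eqref{eq:e}, the total contribution is at most
\begin{equation}\label{eq:t1}
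\sqrt{2WS}.
\end{equation}

\emph{Second term.} Let $\beta^l$ be the block of machine $k$ at the start of round $r_l$, and put
\[
\Omega(\beta)=h_k(\beta^\iota)-h_k(\beta)-\tfrac1n\,y_k\cdot X_k(\beta-\beta^\iota).
\]
For $r=r_l$, the definition of $e_r$ says that $w^{\hat r}\cdot\Delta_r=h_k(\beta^l)-h_k(\beta^{l+1})-e_r$. Telescoping on each side of $\iota$, the contribution of machine $k$ equals
\[
\Omega(\beta^z)-\sum_{l=\iota}^{z-1}e_{r_l}+\Omega(\beta^2)+\sum_{l=2}^{\iota-1}e_{r_l}.
\]
By Lemma~\ref{lem:local}(a) for the reference round, and by~\eqref{eq:len}, this is at most
\[
S_k+2d_k+2\sqrt{z_kd_kS_k}.
\]
A round is the reference for at most two cells. So \eqref{eq:cell} gives $\E_p[z_kd_k]\le4JR_k$, and since $z_k>2\nu$, also $\E_p[d_k]\le2\theta R_k$. The average total contribution is therefore at most
\begin{equation}\label{eq:t2}
S+4\theta R+4\sqrt{JRS}\le4H+2\sqrt\nu H\le6\sqrt\nu H .
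\end{equation}

\emph{Third term.} In each cell of machine $k$, select the index $p$ with the largest $\|\Pi_k(y_k-w^p)\|$. Consider the interval between this index and the index read by the reference round. For $1\le i<z$, both of its ends lie in cell $i$, so these intervals are disjoint. The interval of cell $0$ ends before $r_2$, and that of cell $z$ starts at or after $r_{z-1}\ge r_2$, so these two are disjoint from each other. Two applications of Lemma~\ref{lem:sample}, together with~\eqref{eq:cell}, give
\[
\sum_{k\text{ busy}}\frac{z_k}{\sigma_k}\,\E_p\|\Pi_k(y_k-w^p)\|^2\le4JW .
\]
By~\eqref{eq:len} and the Cauchy--Schwarz inequality, the average total contribution is at most
\begin{equation}\label{eq:t3}
\sqrt{8JWS}.
\end{equation}

\paragraph{Step 5: conclusion.}
Average~\eqref{eq:breg} over the pivot, and insert \eqref{eq:t0} and \eqref{eq:t1}--\eqref{eq:t3}. Since $1\le J\le\nu$ and $WS\le\Gamma BH^2$,
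\[
\frac B4\le(2+3\sqrt2)\sqrt{\nu\Gamma B}+6\sqrt\nu .
\]
By~\eqref{eq:cond}, the number $x=B/\sqrt\nu$ satisfies $x\le25\sqrt{x/720}+24$. This forces $x\le30$. \qed

\subsection*{Proof of Lemma~\ref{lem:switch}}
Let $S=I-(b_1b_1^\top+b_2b_2^\top)/\sigma$. Since $\sigma\ge2$ and $b_1,b_2$ span the plane, $0\preceq S\prec I$. The point $z^\circ=(1,-\cot\gamma)$ satisfies $b_1\cdot z^\circ=1$, $b_2\cdot z^\circ=0$ and $b_3\cdot z^\circ=2\cos\gamma$. A unit of time in which the second machine hurries applies the affine map
\[
U(z)=z^\circ+S^J(z-z^\circ)-b_3(b_3\cdot z)/\sigma .
\]
Its linear part is symmetric, with spectrum in $[-1/2,1)$, so it has norm less than $1$. Let $\mathcal R$ be the reflection in the first axis. A unit in which the third machine hurries applies $\mathcal RU\mathcal R$. The map over $2p$ units is therefore $(\mathcal RU^p)^2$. This proves the first claim, and shows that the periodic orbit starts at the fixed point of $\mathcal RU^p$.

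\emph{The limit $\gamma\to0$.} As a composition of the updates, $U$ is continuous at $\gamma=0$. There it fixes the second coordinate, and it maps the first by
\[
z_1\mapsto\tfrac12+(1-2/\sigma)^J(z_1-\tfrac12)-z_1/\sigma .
\]
The slope $s$ of this map satisfies $|s|<1$, and its fixed point is less than $1/2$. At $\gamma=0$ the linear part of $\mathcal RU^p$ is $\mathrm{diag}(s^p,-1)$, which does not have the eigenvalue $1$. So the fixed point of $\mathcal RU^p$, and with it the current, is continuous at $\gamma=0$. In the limiting orbit, each unit starts with $z_1<1/2$. Each lockstep round moves $z_1$ toward $1/2$ without crossing it. Thus each of the $J$ currents in a unit is at least $1/(2\sigma)$.

\emph{The limit $p\to\infty$.} The periodic orbits are bounded uniformly in $p$. Within each half period they approach the fixed point $z$ of $U$, or its reflection, at a geometric rate. Hence $I(\gamma,p)$ tends to the total current $I_1$ of one unit started at $z$.

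During that unit the three machines add $I_1b_1$, $I_2b_2$ and $I_3b_3$, where $I_3=-b_3\cdot z/\sigma$. These vectors sum to zero. So $I_2=I_3$ and $I_1=2\cos\gamma\,(b_3\cdot z)/\sigma$. The fixed point equation is
\[
(I-S^J)(z-z^\circ)=-b_3(b_3\cdot z)/\sigma .
\]
Since $b_3\cdot z^\circ\ne0$, we have $z\ne z^\circ$. Taking the inner product with $z-z^\circ$ gives $(b_3\cdot z)(2\cos\gamma-b_3\cdot z)>0$. Therefore $0<b_3\cdot z<2$, and $0<I_1\le4/\sigma$. \qed

\subsection*{Proof of Lemma~\ref{lem:rot}}
Note that $\pi/M\le\eta\le1/10$. Let $u_j$ be a unit eigenvector for the smallest eigenvalue of $A_j$, with $u_j\cdot a_j\ge0$. By~\eqref{eq:Aj}, the sine of the angle between $u_j$ and $a_j$ is at most $\eta$, so the angle is at most $2\eta$. Also by~\eqref{eq:Aj}, all other eigenvalues of $A_j$ are at least $\varrho$.

Suppose that $y$ makes an angle of at most $7\eta$ with $a_{j-1}$. Its angle with $u_j$ is then at most $10\eta\le1$. The matrix $e^{-2A_j/\varrho}$ multiplies the component along $u_j$ by at least $e^{-2\eta^2}$, and the length of the orthogonal component by at most $e^{-2}$. The image thus makes an angle of at most $\frac14\tan(10\eta)\le5\eta$ with $u_j$, and hence at most $7\eta$ with $a_j$. Its length is at least
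\[
e^{-2\eta^2}\cos(10\eta)\|y\|\ge(1-52\eta^2)\|y\| .
\]

Let $\mathcal C$ be the convex cone of vectors within angle $7\eta$ of $a_0$. Let $y\in\mathcal C$, and let $y'$ be its image under the product of the $M$ exponentials. Since $a_M=-a_0$, induction gives $-y'\in\mathcal C$ and
\[
-a_0\cdot y'\ge\cos(7\eta)(1-52\eta^2)^M\|y\|\ge(1-53M\eta^2)\,a_0\cdot y .
\]
So $-\Phi_0y=-y'+\frac q\sigma(a_0\cdot y)a_0$ lies in $\mathcal C$. Its component along $a_0$ is at least $1-53M\eta^2+q/\sigma$ times that of $y$. Iterating from $y=a_0$ proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:avg}}
This is a linear case of the averaging principle, which we verify directly. Let $F$ be the matrix with columns $F_l^\pm$, and let $E$ be the matrix whose columns are the corresponding copies of $b_1$. Then $E^\top E=I$ and $E^\top F=0$, so
\[
\Pi_1=(E-\zeta F)(I+\zeta^2F^\top F)^{-1}(E-\zeta F)^\top .
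\]
By~\eqref{eq:proj}, a round of machine 1 adds $Ef$ to $z$ and $-\zeta^2Ff$ to $y$, where
\[
f=\frac1\sigma(I+\zeta^2F^\top F)^{-1}(F^\top y-E^\top z).
\]
The updates of machines 2 to 5 involve only $z$, and do not depend on $\zeta$.

At $\zeta=0$ the vector $y$ is frozen. Each plane then evolves as a switch with input $F_l^\pm\cdot y$, and $f$ is the vector of currents. By Lemma~\ref{lem:switch} and linearity, there is a periodic orbit starting at a point $Z_jy$. Over $T_j$ units, the deviation $z'=z-Z_jy$ is multiplied by a matrix $\Xi$ with $\|\Xi\|<1$. Along the periodic orbit, the sum of $Ff$ over these units is $T_jA_jy$, by the definition of $A_j$.

For small $\zeta$, one repetition of the pattern therefore acts by
\begin{align*}
y&\mapsto(I-\zeta^2T_jA_j)y+O(\zeta^2\|z'\|+\zeta^4\|y\|),\\
z'&\mapsto\Xi z'+O\bigl(\zeta^2(\|y\|+\|z'\|)\bigr),
\end{align*}
with constants independent of $\zeta$.

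Fix the starting point. Each repetition multiplies $\|y\|+\|z'\|$ by at most $1+O(\zeta^2)$, so the state stays bounded during the $O(\zeta^{-2})$ repetitions. After $i$ of them, $\|z'\|=O(\|\Xi\|^i+\zeta^2)$. The error terms in the first line thus sum to $O(\zeta^2)$. At the end of the phase, $z'\to0$, and the first component is
\[
(I-\zeta^2T_jA_j)^{\lfloor2/(\varrho\zeta^2T_j)\rfloor}\,y+O(\zeta^2)\ \longrightarrow\ e^{-2A_j/\varrho}y
\]
as $\zeta\to0$. \qed

\end{document}
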